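\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{trace}

\title{Greedy sparsification of positive semidefinite sums by elementary calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that the $d\times d$ identity matrix is a convex combination of positive semidefinite matrices of norm at most $M$. Ivanov proved that a greedy rule selects a sequence of these matrices whose first $k$ terms, for every $k$, have an average within $2M\ln(2d)/k$ of the identity if $k\le M\ln(2d)$, and within $3\sqrt{M\ln(2d)/k}$ otherwise. We give a short, self-contained proof with the same constants. It uses neither Lieb's concavity theorem nor the Golden--Thompson inequality. Their role is taken by the observation that $g(s)=\tr e^{H+sA}$ satisfies $g''\le Mg'$ when $H$ is self-adjoint and $0\preceq A\preceq M\id_d$. Both error bounds then come from one telescoping sum.
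\end{abstract}

\maketitle

\section{Introduction}

To sparsify a sum of matrices is to approximate it using few of its terms. Here the sum is a convex combination of positive semidefinite $d\times d$ matrices that equals the identity $\id_d$, and the error is measured in the operator norm $\norm{\cdot}$. We write $[m]=\{1,\dots,m\}$, and $A\preceq B$ means that $B-A$ is positive semidefinite. Matrices may be real or complex.

If the chosen terms may be reweighted freely, then $O(d/\varepsilon^2)$ of them achieve error $\varepsilon$. This is due to Batson, Spielman and Srivastava \cite{BSS} in rank one, and to de Carli Silva, Harvey and Sato \cite{CHS} in any rank. If the weights must be equal and the matrices have norm at most $M$, random sampling succeeds with $O(M\ln(2d)/\varepsilon^2)$ terms; see Rudelson \cite{Rud} and Ahlswede and Winter \cite{AW}.

For a number of terms fixed in advance, the sampling was derandomized by Wigderson and Xiao \cite{WX} and by Zouzias \cite[Theorem~4]{Zou}, who extended Spencer's hyperbolic cosine algorithm to matrices. A recent treatment is given by Li and Vaughn \cite[Section~3]{LV}. Ivanov obtained one sequence that works for all lengths at once.

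\begin{thm}[{Ivanov \cite[Theorem~1.1]{Iva}}]\label{thm:main}
Let $A_1,\dots,A_m$ be positive semidefinite $d\times d$ matrices and let $\lambda_1,\dots,\lambda_m\ge0$. Suppose that
\begin{equation}\label{eq:hyp}
\sum_{i\in[m]}\lambda_i=1,\qquad
\sum_{i\in[m]}\lambda_iA_i=\id_d,\qquad
\max_{i\in[m]}\norm{A_i}\le M.
\end{equation}
Then a deterministic greedy rule produces indices $i_1,i_2,\ldots\in[m]$ that satisfy, for all $k\ge1$,
\[
\norm{\frac1k\sum_{r\in[k]}A_{i_r}-\id_d}\le
\begin{cases}
2\,\dfrac{M\ln(2d)}{k}, & \text{if } k\le M\ln(2d),\\[2ex]
3\,\sqrt{\dfrac{M\ln(2d)}{k}}, & \text{if } k>M\ln(2d).
\end{cases}
\]
\end{thm}

The second case gives the number of terms that suffices for a prescribed accuracy.

\begin{cor}
If $0<\varepsilon\le1$ and $N\ge 9M\ln(2d)/\varepsilon^2$, then the average of $A_{i_1},\dots,A_{i_N}$ lies within $\varepsilon$ of $\id_d$.
\end{cor}

The purpose of this note is a simpler proof of Theorem~\ref{thm:main}. We keep Ivanov's greedy rule and its parameters, and change both parts of the analysis.

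The main change concerns a single step. In \cite{Iva} one centers the matrices, bounds their variance, proves a Bernstein-type bound for their matrix moment generating function, and applies Lieb's concavity theorem with the operator monotonicity of the logarithm. As noted there, Lieb's theorem can be traded for the Golden--Thompson inequality, on which \cite{AW,WX,Zou,LV} also rest. We use none of these steps. We differentiate the trace exponential along the \emph{uncentered} matrices $A_i$, obtain the scalar inequality $f''\le Mf'$, and integrate it. The noncommutativity is handled by the convexity of the scalar function $e^x$, applied entry by entry.

The second change concerns the iteration. In \cite{Iva} it consists of an initial phase, a transition step with two cases, and an induction based on an interpolation inequality. We normalize the potential to be the logarithm of a power mean. The one-step bounds then add up, and a single inequality covers every $k$.

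Several ingredients are known. The one-step estimate \eqref{eq:chernoff} below is the usual matrix Chernoff estimate, which is normally deduced from Golden--Thompson or Lieb; see \cite{AW,LV}. The bound $\frac{\mathrm d^2}{\mathrm ds^2}\tr e^{H+sA}\le\tr(A^2e^{H+sA})$ inside Lemma~\ref{lem:ode} is classical. Compare Nesterov \cite{Nes}, and the mean value trace inequality of Mackey, Jordan, Chen, Farrell and Tropp \cite{MJCFT}, who combine it with exchangeable pairs to obtain differential inequalities for the trace moment generating function of a whole random sum. The use of $A^2\preceq MA$ goes back to \cite{Rud}, and bounding one derivative by the preceding one is familiar from generalized self-concordance \cite{Bac}. Finally, our normalization is the standard way to handle a decreasing learning rate in online learning; see, for example, \cite{REGK}. Our contribution is the direct derivation of the one-step estimate from $f''\le Mf'$, and the short proof that results. No result of the papers cited is assumed.

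Section~\ref{sec:potential} defines the potential and states the one-step bound. Section~\ref{sec:main} deduces Theorem~\ref{thm:main}, and Section~\ref{sec:onestep} proves the one-step bound.

\section{The potential and the one-step bound}\label{sec:potential}

From now on we assume \eqref{eq:hyp}, which forces $M\ge1$, and put
\[
L:=\ln(2d),\qquad X_i:=A_i-\id_d.
\]
For $\delta>0$ and a self-adjoint $d\times d$ matrix $Y$, let
\[
\Phi_\delta(Y):=\frac1\delta\ln\frac{\tr e^{\delta Y}+\tr e^{-\delta Y}}{2d}.
\]
Note that $\Phi_\delta(0)=0$. The next statement says that a greedy step costs at most $M\delta$.

\begin{thm}[One-step bound]\label{thm:onestep}
If $Y$ is self-adjoint and $0<\delta\le1/M$, then
\[
\min_{i\in[m]}\Phi_\delta(Y+X_i)\le\Phi_\delta(Y)+M\delta.
\]
\end{thm}

We need two more properties of the potential. They are the normalized forms of \cite[Lemmas~2.1 and~3.3]{Iva}.

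\begin{lem}\label{lem:mean}
For self-adjoint $Y$, the function $\delta\mapsto\Phi_\delta(Y)$ is nondecreasing, and $\norm{Y}\le\Phi_\delta(Y)+L/\delta$.
\end{lem}

\begin{proof}
Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $Y$. Then $e^{\Phi_\delta(Y)}$ is the power mean of order $\delta$ of the $2d$ numbers $e^{\pm\mu_j}$, and power means are nondecreasing in their order. One of these numbers is $e^{\norm Y}$, so $e^{\delta\Phi_\delta(Y)}\ge e^{\delta\norm Y}/(2d)$.
\end{proof}

\subsection{Motivation for centering last}

Differentiating $\tr e^{B}$ in a self-adjoint direction $V$ gives $\tr(Ve^B)$, and differentiating twice gives at most $\tr(V^2e^B)$. For the centered direction $V=X_i$ the first quantity can vanish, so it cannot control the second. For $V=A_i$ it does, because $A_i^2\preceq MA_i$. The whole step is then governed by the derivative at its starting point, which is linear in $A_i$ and can be averaged exactly. Centering can wait until the end, since subtracting a multiple of $\id_d$ only multiplies the exponential by a scalar.

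\section{Proof of the main theorem}\label{sec:main}

Put $Y_0:=0$ and $\delta_0:=1/M$. For $k\ge1$, let
\[
\delta_k:=\min\left\{\frac1M,\sqrt{\frac{L}{Mk}}\right\},
\]
let $i_k$ be the smallest index $i$ that minimizes $\Phi_{\delta_k}(Y_{k-1}+X_i)$, and set $Y_k:=Y_{k-1}+X_{i_k}$. The error to be estimated is $\norm{Y_k}/k$.

Since $\delta_k\le\delta_{k-1}\le 1/M$, Theorem~\ref{thm:onestep} and Lemma~\ref{lem:mean} give
\[
\Phi_{\delta_k}(Y_k)\le\Phi_{\delta_k}(Y_{k-1})+M\delta_k\le\Phi_{\delta_{k-1}}(Y_{k-1})+M\delta_k.
\]
We sum these inequalities, starting from $\Phi_{\delta_0}(Y_0)=0$, and use the norm bound of Lemma~\ref{lem:mean}:
\[
\norm{Y_k}\le\frac{L}{\delta_k}+M\sum_{r\in[k]}\delta_r .
\]
If $k\le ML$, then $\delta_1=\dots=\delta_k=1/M$, and the right side equals $ML+k\le2ML$. If $k>ML$, then $\delta_k=\sqrt{L/(Mk)}$, and the right side is at most
\[
\sqrt{MLk}+\sqrt{ML}\sum_{r\in[k]}\frac1{\sqrt r}\le3\sqrt{MLk}.
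\]
Division by $k$ gives Theorem~\ref{thm:main}. \qed

\section{Proof of the one-step bound}\label{sec:onestep}

\subsection{An auxiliary estimate}

\begin{lem}\label{lem:ode}
Let $H$ be self-adjoint, let $0\preceq A\preceq M\id_d$, and put $g(s):=\tr e^{H+sA}$. Then, for all real $s$,
\[
g'(s)=\tr\bigl(Ae^{H+sA}\bigr)\qquad\text{and}\qquad g''(s)\le Mg'(s).
\]
\end{lem}

\begin{proof}
Fix $s$ and write $B:=H+sA$. Integrating the derivative of $u\mapsto e^{u(B+hA)}e^{(1-u)B}$ gives $e^{B+hA}-e^B=h\int_0^1e^{u(B+hA)}Ae^{(1-u)B}\di u$. Dividing by $h$ and letting $h\to0$, we get Duhamel's formula
\[
\frac{\mathrm d}{\mathrm ds}\,e^{H+sA}=\int_0^1e^{uB}Ae^{(1-u)B}\di u .
\]
Taking the trace gives the formula for $g'$. Differentiating that formula gives
\[
g''(s)=\int_0^1\tr\bigl(Ae^{uB}Ae^{(1-u)B}\bigr)\di u .
\]
Choose an orthonormal basis in which $B=\operatorname{diag}(\mu_1,\dots,\mu_d)$, and write $A=(a_{j\ell})$ in this basis. By the convexity of $e^x$, the integrand is
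\begin{align*}
\sum_{j,\ell}|a_{j\ell}|^2e^{u\mu_j+(1-u)\mu_\ell}
&\le\sum_{j,\ell}|a_{j\ell}|^2\bigl(ue^{\mu_j}+(1-u)e^{\mu_\ell}\bigr)\\
&=\sum_j(A^2)_{jj}\,e^{\mu_j}
\le M\sum_ja_{jj}\,e^{\mu_j}=Mg'(s).
\end{align*}
In the second line we used $|a_{j\ell}|=|a_{\ell j}|$ and then $A^2\preceq MA$, which holds because the eigenvalues of $A$ lie in $[0,M]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:onestep}}

For a self-adjoint matrix $H$, consider
\[
f(s):=\sum_{i\in[m]}\lambda_i\tr e^{H+sA_i}.
\]
By \eqref{eq:hyp} and Lemma~\ref{lem:ode},
\[
f(0)=f'(0)=\tr e^H\qquad\text{and}\qquad f''\le Mf'.
\]
Hence $e^{-Mt}f'(t)$ is nonincreasing. So $f'(t)\le e^{Mt}\tr e^H$ for $t\ge0$, and the reverse inequality holds for $t\le0$. Integrating from $0$ to $s$ gives, for either sign of $s$,
\begin{equation}\label{eq:chernoff}
f(s)\le\left(1+\frac{e^{Ms}-1}{M}\right)\tr e^H .
\end{equation}
Now let $|s|\le1/M$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the factor in parentheses is at most $1+s+Ms^2\le e^{s+Ms^2}$. Multiplying \eqref{eq:chernoff} by $e^{-s}$, we obtain
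\[
\sum_{i\in[m]}\lambda_i\tr e^{H+sX_i}\le e^{Ms^2}\tr e^H .
\]
Add the cases $(H,s)=(\delta Y,\delta)$ and $(H,s)=(-\delta Y,-\delta)$, and divide by $2d$:
\[
\sum_{i\in[m]}\lambda_i\,e^{\delta\Phi_\delta(Y+X_i)}\le e^{\delta(\Phi_\delta(Y)+M\delta)}.
\]
The left side is a weighted average, so it is at least $\min_i e^{\delta\Phi_\delta(Y+X_i)}$. Taking logarithms and dividing by $\delta$ completes the proof. \qed

\end{document}
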